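# Exact and Two-Sided Ultimate Error Bounds for Nonlinear MASs with Bounded Uncertainty Under DoS Attacks on Hold-Input Actuators

Claude

*Autonomous unpublished manuscript*

*Abstract*— This paper studies the smallest ultimate consensus error that a deterministic causal controller can guarantee in a multi-agent system (MAS) under Denial-of-Service (DoS) attacks. The followers are heterogeneous chains of order $n\ge2$ with matched nonlinearities and disturbances bounded by $W$. Each controller has the leader's state, and each actuator holds its last input during outages of length at most $H$. For known input gains, the optimal error in the last state is found exactly, for any attack frequency and duty ratio, and the optimal radius of the full error vector is $(2+o(1))WH$ as $H\to0$. If, in addition, outages are separated by a minimum gap, the position bound of a high-gain sliding-type law is optimal if and only if an explicit polynomial is not Hurwitz. This determines the position optimum for every $n\ge6$, and a switched law determines it for $n=2$. In all other cases with separated outages, including uncertain gains, the position optimum is located within a factor of two.

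## 1 INTRODUCTION

RESILIENT consensus under DoS attacks is usually certified by uniform ultimate boundedness. In applications such as vehicle platooning, the size of the ultimate bound matters as much as its existence, since it fixes the safety margins.

The frequency and duration model of DoS is due to De Persis and Tesi [2]. Feng and Tesi [3] obtained the largest tolerable class of such attacks on the measurement channel of a linear plant. For MASs, fixed-time regulation is available for nonlinear agents with a tunable residual [4] and for linear agents over directed graphs [5]. In [4], [5], only the links between agents are attacked, so local feedback is never lost.

The closest work is that of Khoshnevisan and Liu [1], where the attack cuts the link from a controller to its actuator and the last input is held. Their main result, Theorem 4, states ultimate boundedness under frequency and duration constraints. Its residual bound involves the errors at the attack onsets, does not vanish as the outages become short, and has no accompanying lower bound.

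Related accuracy results exist outside the DoS literature. Dong, Guo and Berger [6] bound the position error during a loss of actuation from a given onset state. Homogeneous sliding modes give errors of order $H^{n-l+1}$ in the $l^{th}$ state for sampling steps up to $H$ [7], so these orders are known. For a sampled double integrator and a different disturbance class, [8] gives a lower bound over causal controllers that matches its upper bound in order, but not in the constant.

To the best of our knowledge, the optimal constants for higher-order agents under hold-input DoS have not been determined. For the bounded-uncertainty model of Section 2, the contributions are the following.

1) **Lower bounds for all deterministic causal controllers:** Theorem 1 covers nonlinear, adaptive and centralized designs, and allows uncertain input gains.

2) **A sharp ultimate-boundedness theorem without frequency or duty constraints:** For known gains, Theorem 2 gives explicit bounds assuming only that outages last at most $H$. The bound on the last state is arbitrarily close to optimal for all pairs of agents simultaneously. The bound on the full error is asymptotically optimal for short outages.

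3) **An order threshold for the position error:** For known gains and separated outages, Theorem 3 decides exactly when the high-gain bound is optimal. For a pure integrator chain, the optimum equals $2WH^n/n!$ if and only if $n\ge5$.

4) **The exact position optimum for second-order agents:** In the same setting, Theorem 4 gives a closed formula. For a double integrator it is $(1+e^{-\pi})WH^2/2$.

Several ideas are borrowed. Worst-case peak gains, and their limitation by unstable zeros, come from $L^1$ control [9]. Truncated exponential polynomials, and their loss of stability beyond degree four, appear in predictive control [10]. We also use low-gain design [11], high-gain approximation of sliding modes [12], and invariant sets [13].

Section 2 states the problem and Section 3 proves the results. Section 4 evaluates them for a platoon, and Sections 5 and 6 give the limitations and conclusions.

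## 2 PROBLEM FORMULATION: ULTIMATE ACCURACY UNDER DOS ATTACKS

### 2.1 Network topology

There are $N$ followers and a leader, labelled $0$. The directed communication graph has a spanning tree rooted at the leader. As in [1], the attacks act on the controller-to-actuator links, and controller $i$ has its agent's state $X_i$ and the leader's state $X_0$, which can be relayed along the tree. Our designs use no other agent's state.

### 2.2 Agent dynamics

For $n\ge2$, follower $i$ obeys

$$\dot x_{li}=x_{l+1,i}\quad(l<n),\qquad \dot x_{ni}=a_ix_{ni}+b_i(t)u_i+f_i(X_i)+\omega_i(t), \tag{1}$$

where $a_i\in\mathbb R$ is known and $f_i$ is continuous and unknown. The leader has the same form, without input or disturbance. For a desired spacing $d$, let $e_i=x_{1i}-x_{10}-id$, $E_{li}=e_i^{(l-1)}$ and $E_i=[E_{1i}\cdots E_{ni}]^T$. Then

$$e_i^{(n)}=a_ie_i^{(n-1)}+b_iu_i+w_i,\qquad w_i=f_i(X_i)+\omega_i+(a_i-a_0)x_{n0}-f_0(X_0). \tag{2}$$

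**Assumption 1:** The signals $w_i$ and $b_i$ are measurable, $|w_i|\le W_i$ with $W_i>0$, and, after rescaling the input, $1\le b_i\le\mu_i$.

The case $\mu_i=1$ is a *known gain*, as in [1]. For the leader we set $E_0=0$ and $W_0=0$.

**Remark 1:** The nonlinearity in [1, (6)–(8)] is a finite tanh network, so it is bounded. Here it need be neither parametric nor Lipschitz, and the upper bounds hold along every solution. If the leader's known contribution to $w_i$ is unbounded but changes by at most $\varepsilon_0$ during an outage (compare [1, (42)]), a known gain allows it to be subtracted in the command. The upper bounds then hold with $W_i=\sup|f_i+\omega_i|+\varepsilon_0$.

### 2.3 DoS model and performance index

We omit $i$ when one follower is considered. Each link suffers its own locally finite sequence of outages $[t_k,s_k)$, with $t_k<s_k\le t_{k+1}$. If $c$ is the command, the applied input is

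$$u(t)=c(t_k)\ \text{ on }[t_k,s_k),\qquad u(t)=c(t)\ \text{ otherwise}. \tag{3}$$

Let $\mathcal A_{H,\delta}$ be the set of attacks with $s_k-t_k\le H$ and $t_{k+1}-s_k\ge\delta$. A class $\mathcal A$ has *outage length $H$* if $\mathcal A_{H,\Delta}\subseteq\mathcal A\subseteq\mathcal A_{H,0}$ for some $\Delta\ge0$. It is *separated* if also $\mathcal A\subseteq\mathcal A_{H,\delta}$ for some $\delta>0$.

**Remark 2:** The usual constraints [2] on the number of onsets and on the attacked time in $[\tau,t)$ are

$$n(\tau,t)\le n_0+\frac{t-\tau}{\tau_D},\qquad|\Xi(\tau,t)|\le\kappa+\frac{t-\tau}{T},$$

with $n_0\ge1$, $\kappa>0$ and $T>1$. The offset $\kappa$, absent in [1], is needed for outages of positive length. These constraints define a class with outage length $H=\kappa T/(T-1)$, as one sees by taking $\Delta=\max\{\tau_D,(T-1)H\}$. The class is separated if $(2-n_0)\tau_D>H$.

A *scenario* consists of initial errors, signals $w_i,b_i$ satisfying Assumption 1, and an attack from $\mathcal A$ on each link. A *controller* is any deterministic rule producing locally bounded measurable commands whose values at time $t$ depend only on the initial errors and on the scenario over $[0,t)$. Define

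$$R_l^{ij}=\inf_{\text{controllers}}\ \sup_{\text{scenarios}}\ \limsup_{t\to\infty}|E_{li}(t)-E_{lj}(t)|, \tag{4}$$

where the infimum is over controllers that keep all errors bounded in each scenario. We write $R_l=R_l^{i0}$ and define $R_E$ in the same way for the Euclidean norm $\|E_i\|$.

## 3 MINIMAX CONSENSUS CONTROL

Let $A$ be the state matrix of (2), let $D=d/dt$, and put

$$\Gamma_l(s)=\sum_{j\ge0}\frac{a^js^{n-l+1+j}}{(n-l+1+j)!},\qquad G_l=\Gamma_l(H).$$

Thus $\Gamma_l'=\Gamma_{l+1}$ for $l<n$, and $G_n=(e^{aH}-1)/a$, read as $H$ when $a=0$. If $bu+w$ is constant, then

$$E_l(t+s)=[e^{As}E(t)]_l+\Gamma_l(s)(bu+w). \tag{5}$$

Since $\Gamma_l'\ge0$, the response to a varying input lies between the responses to its extreme values.

Define the *hold polynomial*

$$\chi(p)=\sum_{j=0}^{n-2}\frac{(Hp)^j}{j!}+(G_2-\mu aG_1)p^{n-1}+\mu G_1p^n. \tag{6}$$

Let $g$ be the impulse response of $1/\chi$ and let $K=\int_0^\infty|g|$. Then $K$ is finite exactly when $\chi$ is Hurwitz, and $K\ge1$ because $\chi(0)=1$. We read $K/(K+1)$ as $1$ when $K=\infty$.

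### 3.1 Limits valid for every controller

**Theorem 1:** Under Assumption 1, for every attack class with outage length $H$,

$$R_l^{ij}\ge(1+\mu_i)W_iG_{li}+(1+\mu_j)W_jG_{lj}\qquad(2\le l\le n,\ i\ne j), \tag{7}$$

$$R_1\ge\frac{K}{K+1}(1+\mu)WG_1. \tag{8}$$

**Proof:** Fix a controller and a number $R$ below the claimed bound. Take any scenario up to a time $t_0$ at least $\Delta$ after its last outage. We extend it, with at most one outage per link, until the error exceeds $R$. Repeating this after waits of length $\Delta+1$ gives one admissible scenario in which the error exceeds $R$ at arbitrarily late times.

Put $y_l=[e^{AH}E]_l+\mu G_lc$. By causality, $c(t)$ does not change if the scenario is altered from time $t$ on. An outage on $[t,t+H)$ with $b=\mu$ and $w=\pm W$ therefore gives

$$E_l(t+H)=y_l(t)\pm WG_l. \tag{9}$$

For (7), first continue without outages, with $b_i=b_j=1$, $w_i=W_i$ and $w_j=-W_j$. The errors are bounded, so the time averages of $\dot e,\dots,e^{(n)}$ tend to zero. By (2), the averages of $c_i$ and $c_j$ tend to $-W_i$ and $W_j$. For $l\ge2$, $y_l$ does not involve $E_1$. Hence the average of $y_{li}-y_{lj}$ tends to $-\mu_iW_iG_{li}-\mu_jW_jG_{lj}$.

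Choose a time at which $y_{li}-y_{lj}$ is at most this limit plus a sufficiently small tolerance. Attack both links then, and reverse both disturbances. By (9), the error exceeds $R$. If one index is $0$, its terms are absent.

For (8), put $S=(1+\mu)WG_1$ and choose $L$ with $(S-R)\int_0^L|g|>R$. Without outages and with $b=1$, equation (2) is equivalent to

$$\chi(D)e=y_1+\mu G_1w. \tag{10}$$

Continue in this way with $w(t)=\varsigma W\operatorname{sgn}g(t_0+L-t)$, where $\varsigma\in\{-1,1\}$ matches the sign at $t_0+L$ of the free response of (10) from $E(t_0)$.

If $|y_1(t)|>R-WG_1$ for some $t\in[t_0,t_0+L]$, attack at that time and use (9). Otherwise, variation of constants gives

$$|e(t_0+L)|\ge\big(\mu WG_1-(R-WG_1)\big)\int_0^L|g|>R.\qquad∎$$

### 3.2 Controller design and stability analysis for arbitrary DoS frequency

Let $\mu=1$ and $0<\varepsilon\le1/2$. Put $\bar H=\max\{H,G_n\}$, $\eta=2^{-n}\varepsilon$, $\lambda_1=\eta/\bar H$, and $\lambda_m=\eta\lambda_1$ for $2\le m\le n-1$. The command is

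$$c=-aE_n-\frac{\sigma}{G_n},\qquad\sigma=\prod_{m=1}^{n-1}(D+\lambda_m)\,e. \tag{11}$$

This static feedback needs neither $W$ nor attack detection.

**Theorem 2:** Under Assumption 1 with $\mu=1$, there are $C,\alpha>0$ such that, for every attack in $\mathcal A_{H,0}$, the law (11) gives

$$|E_l(t)|\le Ce^{-\alpha t}\|E(0)\|+\gamma_lW, \tag{12}$$

where $\gamma_n=(2+5\varepsilon)G_n$ and $\gamma_l=2^lG_n(\bar H/\eta^2)^{n-l}$ for $l<n$.

**Proof:** *Step 1: filter estimates.* Let $\|\cdot\|_1$ denote the peak-to-peak gain of a stable filter. It is submultiplicative, and equals $1$ for $\lambda/(p+\lambda)$ and $2$ for $p/(p+\lambda)$.

Put $F_0=1$ and $F_m=\prod_{j\le m}p/(p+\lambda_j)$. Then $F_{m-1}-F_m=\lambda_mF_m/p$. For $m\ge2$, this difference equals

$$\frac{\lambda_m}{p+\lambda_1}\prod_{j=2}^m\frac p{p+\lambda_j},$$

whose gain is at most $2^{m-1}\eta$. Let $\xi=\sigma-E_n$. The filters from $\sigma$ to $E_n$ and to $\dot\xi$ are $F_{n-1}$ and $p(1-F_{n-1})=\sum_m\lambda_mF_m$, and

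$$\|F_{n-1}\|_1\le2+\frac\varepsilon2,\qquad\Big\|\sum_m\lambda_mF_m\Big\|_1\le2^n\lambda_1=\frac{\varepsilon}{\bar H}. \tag{13}$$

For $l<n$, the filter $p^{l-1}/\prod_m(p+\lambda_m)$ from $\sigma$ to $E_l$ has gain at most $2^{l-1}(\bar H/\eta^2)^{n-l}$.

*Step 2: evolution of $\sigma$.* Outside outages,

$$\dot\sigma=-\sigma/G_n+w+\dot\xi. \tag{14}$$

At time $t_k+s$ in an outage, put $\theta=\Gamma_n(s)/G_n\in[0,1]$. Then $s\le\theta\bar H$. This follows from $\Gamma_n(s)\ge s$ if $a\ge0$, and from concavity of $\Gamma_n$ if $a<0$. Since $e^{as}-a\Gamma_n(s)=1$, equations (5) and (11) give

$$|\sigma(t_k+s)|\le(1-\theta)|\sigma(t_k)|+\theta\Big(G_nW+\bar H\sup_{[t_k,t_k+s]}|\dot\xi|\Big). \tag{15}$$

For a fixed attack the loop is linear, so the forced and free responses can be bounded separately.

*Step 3: forced response.* Let $E(0)=0$ and $M=\sup_{[0,t]}|\sigma|$. By (13)–(15), $M\le G_nW+\varepsilon M$. Step 1 now gives the gains $\gamma_l$, since $(2+\varepsilon/2)/(1-\varepsilon)\le2+5\varepsilon$.

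*Step 4: free response.* Let $w=0$ and $M=\sup_{\tau\le t}e^{\alpha\tau}|\sigma(\tau)|$. Take $\alpha<\min_m\lambda_m$ so small that $\alpha\bar H\le1/8$ and the $e^{\alpha\tau}$-weighted gain of the second filter in (13) is at most $3/(4\bar H)$. Then $|\dot\xi(\tau)|\le Ze^{-\alpha\tau}$ on $[0,t]$, with $Z=C\|E(0)\|+3M/(4\bar H)$.

Let $B=\max\{|\sigma(0)|,\bar HZ/(1-\alpha\bar H)\}$. The inequality $|\sigma(\tau)|\le Be^{-\alpha\tau}$ is preserved by (14), by comparison. It is also preserved by (15) with $W=0$, because

$$1-\theta+\theta(1-\alpha\bar H)\le1-\alpha s\le e^{-\alpha s}.$$

Hence $M\le B\le C'\|E(0)\|+6M/7$. Thus $\sigma$ decays exponentially, uniformly in the attack, and so does $E$. ∎

**Corollary 1:** Under Assumption 1, suppose that all gains are known and the attack class has outage length $H$.

(a) For all $i\ne j$,

$$R_n^{ij}=2W_iG_{ni}+2W_jG_{nj}. \tag{16}$$

The laws (11) approach all these values simultaneously as $\varepsilon\to0$.

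(b) For fixed $a$ and $n$, $R_E=(2+o(1))WH$ as $H\to0$, uniformly over such classes.

(c) If $a\le0$, the law (11) with $\varepsilon=1/2$ is optimal in every coordinate up to a factor depending only on $n$.

**Proof:** Part (a) combines (7) and (12). For (b), note that $G_n/H\to1$ and that $\gamma_l=O(H^2)$ for $l<n$ and fixed $\varepsilon$. Let $H\to0$ and then $\varepsilon\to0$. For (c), we have $\bar H=H$, and Theorem 1 gives $R_l\ge WG_l$. Integrating $\Gamma_n(s)\ge sG_n/H$ gives $G_l\ge G_nH^{n-l}/(n-l+1)!$. ∎

**Remark 3:** Outages in $\mathcal A_{H,0}$ may follow each other with no gap. Theorem 2 therefore also covers digital implementations whose successful updates are at most $H$ apart.

### 3.3 Position accuracy under separated DoS attacks

#### 3.3.1 Recovery between outages

Consider the high-gain form of a sliding-mode law,

$$c=-\lambda^2(D+\lambda)^{n-1}e. \tag{17}$$

Below, $C$ denotes constants that depend only on $n,a,\mu,H,\delta$.

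**Lemma 1:** Let Assumption 1 hold, let $\delta>0$, and let $\lambda$ be sufficiently large. Apply (17) on an attack-free interval starting at $s$, and put $m=\|E(s)\|+W$. On this interval,

$$|e(t)|\le\min\{|e(s)|,\,Cme^{-\lambda(t-s)/2}\}+Cm/\lambda, \tag{18}$$

$$\|E(t)\|\le Cm/\lambda,\qquad|c(t)|\le W+Cm/\lambda\qquad(t\ge s+\delta). \tag{19}$$

If the interval is unbounded, then $\limsup\|E\|\le CW/\lambda$.

**Proof:** Put $z_j=\lambda^{-j}(D+\lambda)^je$ for $0\le j<n$. Then $|e^{(j)}|\le(2\lambda)^j\|z\|_\infty$ and $|z_j(s)-e(s)|\le Cm/\lambda$. Moreover,

$$\dot z_j=\lambda(z_{j+1}-z_j)\quad(j<n-1),\qquad\dot z_{n-1}=-b\lambda^2z_{n-1}+\lambda^{1-n}w+r,$$

with $|r|\le C\lambda\|z\|_\infty$.

Let $\zeta=2^nW\lambda^{-n-1}$. Differentiating a largest component shows that $\|z\|_\infty$ does not increase while it exceeds $\zeta$. Next let $V=\max_j2^j|z_j|$ and suppose $V\ge\zeta$. An active index $j<n-1$ gives $\dot V\le-\lambda V/2$. The index $n-1$ gives $\dot V\le-(\lambda^2/2-C\lambda)V\le-\lambda V/2$. Hence

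$$V(t)\le\max\{V(s)e^{-\lambda(t-s)/2},\zeta\}.$$

This proves (18) and the last assertion.

For $t\ge s+\delta/2$ we obtain $\|z\|_\infty\le Cm\lambda^{-n-1}$. Therefore $\|E\|\le Cm/\lambda$, $|c|\le Cm$ and $\lambda^{n-1}|r|\le Cm/\lambda$. Finally, $\dot c=-\lambda^2(bc+w+\lambda^{n-1}r)$ with $b\ge1$. Integrating from $s+\delta/2$ gives (19). ∎

#### 3.3.2 Optimality analysis

**Theorem 3:** Let Assumption 1 hold, and let the attack class be separated with outage length $H$.

(a) For large $\lambda$, the law (17) keeps $E$ bounded and gives $\limsup|e|\le((1+\mu)G_1+C/\lambda)W$. Consequently,

$$\frac K{K+1}(1+\mu)WG_1\le R_1\le(1+\mu)WG_1, \tag{20}$$

and both bounds coincide if $\chi$ is not Hurwitz.

(b) If $\mu=1$, then $R_1=2WG_1$ if and only if $\chi$ is not Hurwitz.

**Proof:** (a) Put $m_k=\|E(s_k)\|+W$. By (5) and (19), during the next outage,

$$|E_l(t_{k+1}+s)|\le(1+\mu)W\Gamma_l(s)+Cm_k/\lambda. \tag{21}$$

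Thus $m_{k+1}\le CW+Cm_k/\lambda$, and $\limsup m_k\le CW$ for large $\lambda$. Now (21) bounds $e$ during outages and (18) bounds it between them. The estimate on $V$ keeps $E$ bounded. If there are finitely many outages, use the last assertion of Lemma 1. The lower bound is (8).

(b) Suppose $\mu=1$ and $\chi$ is Hurwitz. We construct a controller with a strictly smaller bound. Fix $\theta\in(0,1]$. On each attack-free interval, run the model

$$\hat e^{(n)}=a\hat e^{(n-1)}+\hat c+\theta w,\qquad\hat c=-[e^{AH}\hat E]_1/G_1,$$

from the zero state. This is causal, since $\int w$ can be recovered from $E$ and the applied input. By (10), $\chi(D)\hat e=\theta G_1w$. Hence

$$\|\hat E\|\le C_1\theta W,\qquad|\hat e(t)|\le C_1\theta W(t-s_k).$$

Let $\tilde e=e-\hat e$ and apply $c=\hat c-\lambda^2(D+\lambda)^{n-1}\tilde e$. Lemma 1 holds for $\tilde e$ with disturbance bound $(1-\theta)W$, so again $\limsup m_k\le CW$.

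At an outage onset, the function $s\mapsto[e^{As}\hat E]_1+\Gamma_1(s)\hat c$ vanishes at $s=H$. Its modulus on $[0,H]$ is therefore at most $C_2\theta W(H-s)$. Superposition gives

$$|e(t_{k+1}+s)|\le(2-\theta)W\Gamma_1(s)+C_2\theta W(H-s)+Cm_k/\lambda.$$

The constants $C_1,C_2$ do not depend on $\theta$ or $\lambda$. Choose $\theta\le\min\{G_1/C_1,\,G_1/(C_2H)\}$. Convexity of $\Gamma_1$ gives $G_1-\Gamma_1(s)\ge G_1(H-s)/H$, so the right side is at most $(2-\theta)WG_1+Cm_k/\lambda$.

Between outages, apply (18) to $\tilde e$, with $k$ large and $o(1)$ referring to $\lambda\to\infty$. For $t-s_k\le\lambda^{-1/2}$ it gives $|e(t)|\le|e(s_k)|+o(1)$. Afterwards it gives $|e(t)|\le WG_1+o(1)$, which also holds ultimately if the outages stop. Hence $R_1\le(2-\theta)WG_1$. ∎

The Hurwitz condition can be made explicit.

**Lemma 2:** Suppose $\mu=1$ or $a=0$, and put $\nu=\mu\,n!\,G_1/H^n$. Then $\chi$ is Hurwitz exactly in the following cases.

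| $n$ | 2 | 3 | 4 | 5 | $\ge6$ |
|---|---|---|---|---|---|
| Condition | always | $\nu<3$ | $\nu<4/3$ | $\nu<10/\sqrt3-5$ | never |

**Proof:** Since $G_2-aG_1=H^{n-1}/(n-1)!$,

$$\chi(p/H)=\sum_{j<n}\frac{p^j}{j!}+\frac{\nu p^n}{n!}.$$

The case $n=2$ is immediate. For $n=3,4,5$, the Routh test reduces to $\nu<3$, $\nu<4/3$ and $25-30\nu-3\nu^2>0$, respectively.

Let $m=n-1\ge5$ and $h=\lfloor m/2\rfloor$. By the Hermite–Biehler theorem [14], the even and odd parts of a Hurwitz polynomial have all their zeros on the imaginary axis. The part with the parity of $m$ does not contain $\nu$. Substituting $p^2=-x$ in it shows that

$$x^h-m(m-1)x^{h-1}+m(m-1)(m-2)(m-3)x^{h-2}-\cdots$$

would have only real roots $x_j$. The inequality $\sum x_j^2\ge(\sum x_j)^2/h$ then gives

$$1-\frac{2(m-2)(m-3)}{m(m-1)}\ge\frac1h.$$

The left side equals $2/5$, $1/5$ and $1/21$ for $m=5,6,7$, and is negative for $m\ge8$. The inequality fails in each case. ∎

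Thus, for separated attacks and a known gain, $R_1=2WG_1$ for every $n\ge6$ and every $a$. If also $a=0$, then $\nu=1$, and $R_1=2WH^n/n!$ holds exactly when $n\ge5$. For separated attacks with $a=0$ and $\mu\ge3$, we obtain $R_1=(1+\mu)WH^n/n!$ for every $n\ge3$.

#### 3.3.3 Second-order agents

For $n=2$, the lower bound in (20) is the exact value.

**Theorem 4:** Let Assumption 1 hold with $n=2$ and $\mu=1$, and let the attack class be separated with outage length $H$. Then

$$R_1=(1+q)WG_1,\qquad q=\begin{cases}\exp\!\big(-\pi H/\sqrt{4G_1-H^2}\big),&4G_1>H^2,\\0,&\text{otherwise}.\end{cases} \tag{22}$$

**Proof:** Here $\chi=1+Hp+G_1p^2$. Either $g\ge0$, or its successive lobes alternate in sign with area ratio $q$. Since $\int g=1$, we have $K=(1+q)/(1-q)$, and (8) gives the lower bound.

Put $P=WG_1$, $R=(1+q)P$, $B=(1-q)P$ and $v=\dot e$. For a small $\eta>0$, define the variable-structure law

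$$c=\frac{y-e-G_2v}{G_1},\qquad y=-qP\operatorname{sat}(v/\eta), \tag{23}$$

where $\operatorname{sat}$ is the unit saturation. Without attacks it gives $G_1\dot v+Hv+e=y+G_1w$.

*Step 1: confinement without attacks.* Fix $\rho>0$, $R'=R+\rho$ and $R''\in(R+q\rho,R')$. Let $(\bar e,\bar v)$ solve $\chi(D)\bar e=B$ from $(-R',\eta)$. For $\eta=0$, the supremum of $\bar e$ is $B+q(B+R')=R+q\rho$. We may therefore take $\eta<R''$ so small that

$$\sup\bar e<R'',\qquad H\eta<B+R',\qquad G_1\eta^2+(R''-R)^2<\rho^2. \tag{24}$$

The velocity $\bar v$ first rises, and then returns to $\eta$ at a position $e_*<R''$ with $B-e_*-H\eta\le0$. Let $v=\psi(e)$ describe this arc on $[-R',e_*]$, and put $\psi=\eta$ on $[e_*,R']$. Define

$$\Omega=\{(e,v):|e|\le R',\ -\psi(-e)\le v\le\psi(e)\}.$$

We claim that an attack-free solution under (23) starting with $\|E\|\le\eta$ stays in $\Omega$. Where $v\ge\eta$, it satisfies

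$$\frac{dv}{de}\le\frac{B-e-Hv}{G_1v},$$

while $\psi$ satisfies the reverse inequality. By comparison and symmetry, the velocity constraints hold as long as $|e|<R'$.

Suppose $e$ reaches $R'$. At its last preceding passage through $R''$ we have $v\le\eta$. From then on, $G_1\max\{v,0\}^2+(e-R)^2$ does not increase. Indeed, its derivative is $2v(y+G_1w-R-Hv)\le0$ for $v>0$, and $2(e-R)v\le0$ otherwise. This contradicts (24). The case of $-R'$ is symmetric.

*Step 2: an outage starting in $\Omega$.* By symmetry, assume $v\ge0$ at the onset. During the outage, the position lies between

$$U^\pm(s)=e+\Gamma_2(s)v+\Gamma_1(s)(c\pm W),\qquad U^\pm(H)=y\pm P\in[-R,R].$$

The derivative of each $U^\pm$ solves a scalar autonomous linear equation, so it is monotone, and it starts at $v\ge0$. Each $U^\pm$ is therefore nondecreasing or concave. This gives $U^-\ge-R'$, and also $U^+\le R'+\eta H$ if $v\le\eta$.

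If $v>\eta$, then $U^+$ equals

$$\Phi(s)=e+\Gamma_2(s)v+\Gamma_1(s)\phi,\qquad\phi=(B-e-G_2v)/G_1.$$

The coefficient of $v$ is $\Gamma_2(s)-\Gamma_1(s)G_2/G_1$. It vanishes at $0$ and $H$, has initial slope $1$, and has a monotone derivative, so it is nonnegative. It thus suffices to bound $\Phi$ along $(\bar e(t),\bar v(t))$, up to the first zero $t^*\le\infty$ of $\bar v$.

Along this curve, $\dot{\bar v}=a\bar v+\phi$, and hence

$$\partial_t\Phi=\partial_s\Phi+\Gamma_1(s)\dot\phi.$$

Since $\Phi(H)=B$ is constant, $G_1\dot\phi=-\partial_s\Phi(H)$.

Let $M(t)=\max_{s\in[0,H]}\Phi$. The point $s=0$ is not a maximizer, because $\bar v>0$. At $s=H$ we have $\partial_t\Phi=0$. At an interior maximizer, $\partial_s\Phi=0$, so monotonicity gives $\partial_s\Phi(H)\le0$ and hence $\partial_t\Phi\ge0$.

The continuous function $M$ therefore has a nonnegative lower right Dini derivative and is nondecreasing. In the limit $t\to t^*$, we have $\bar v=0$ and $\Phi$ is monotone between $\bar e$ and $B$. Hence $M\le R''$. In all cases, $|e|\le R'+\eta H$ throughout the outage.

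*Step 3: switching rule.* Apply (17) initially and after each outage. Switch to (23) as soon as $\|E\|\le\eta$, and keep it until the next outage.

If that outage begins after the switch, $m_{k+1}$ is bounded independently of $\lambda$, because $\Omega$ is compact. Otherwise, (21) gives $m_{k+1}\le CW+Cm_k/\lambda$. So $\limsup m_k$ is bounded independently of large $\lambda$.

By (19), for large $\lambda$ the switch occurs by time $s_k+\delta$ for all large $k$. It also occurs eventually if the outages stop. Steps 1 and 2, together with (18), give

$$\limsup|e|\le R+\rho+\eta H+O(1/\lambda).$$

Letting $\lambda\to\infty$, $\eta\to0$ and $\rho\to0$, in this order, proves (22). ∎

## 4 PLATOON EXAMPLE AND ANALYSIS

The vehicle model in [1] has $n=3$, a known gain, and $a=-1/\tau$, where $\tau$ is the drivetrain time constant. In this case,

$$G_3=\tau(1-e^{-H/\tau}),\qquad G_2=\tau(H-G_3),\qquad G_1=\tau(H^2/2-G_2).$$

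The values below come from these formulas, not from simulation. Take $\tau=H=0.5$ s.

By (16), the optimal acceleration error relative to the leader is $2WG_3\approx0.632W$. Between two such followers it is twice as large. Neither value depends on the platoon length, the attack frequency or the duty ratio.

Since $a<0$ gives $\nu<1$, the hold polynomial is Hurwitz. For separated attacks, Theorem 3 gives $0.0165W\le R_1<0.0331W$, and shows that the high-gain position bound can be strictly improved.

## 5 DISCUSSION

The factor two has a simple origin. A controller facing a constant disturbance must cancel it on average, and the attacker can freeze this input just as the disturbance reverses. Only the position can carry a steady offset that absorbs part of the resulting error. Equation (10) governs this offset, and the offset helps only when that equation is stable.

The rank-one matrix $B_iB_i^T$ that is regularized in [1] is never inverted here. The scalar gain, however, must stay away from zero. By Theorem 1, the optimal errors grow at least linearly in the ratio $\mu$ of its largest to its smallest value.

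Optimality refers to the whole class $|w|\le W$, so a nonlinearity with learnable structure may allow a smaller error. The optimal values are infima. Approaching them requires slow convergence in (11) or large inputs in (17), and the position and last-state optima use different controllers. The switched laws of Theorems 3(b) and 4 need to know when outages end. Saturation, measurement noise and attacks on links between agents are not treated.

The exact position optimum remains open for classes that are not separated, and for Hurwitz $\chi$ outside Theorem 4, which includes the vehicle model above. The exact optimum for the states $1<l<n$ also remains open.

## 6 CONCLUSION

For the follower model of [1] with bounded uncertainty and known gains, ultimate boundedness was proved assuming only a bound on each outage. The resulting bound is sharp in the last state and asymptotically sharp for the full error. For separated outages, the optimal position error was determined for $n=2$ and whenever the hold polynomial is not Hurwitz, which includes every $n\ge6$.
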